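# Limit Laws for the Optimum and the Free Energy of the Gaussian Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation of a cost function by posterior agreement rests on a ratio of partition functions. To know that ratio within a constant factor, one needs free energies within an additive constant. We reach this precision for the quadratic assignment problem with two independent $n\times n$ matrices of i.i.d. Gaussian entries. After normalization by the norms of the matrices, the best local optima converge to a Poisson process and the optimal cost has a Gumbel limit. Without this normalization, the gap between the average and the optimal cost is asymptotically normal on the scale $\sqrt{n\log n}$. We find the limit law of the log partition function at every fixed rescaled temperature, and show that in the frozen phase the Gibbs distribution splits into valleys with Poisson–Dirichlet weights. In that phase the centering differs from that of the random energy model by a term which is given, up to $o(1)$, by a *linear* assignment problem. Applications include a limit law for the similarity kernel and the noise level at which the optimal assignment becomes unstable.

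**Keywords:** Quadratic assignment problem, Free energy, Gibbs distribution, Extremal process, Poisson–Dirichlet law, Posterior agreement

## 1. Introduction

### 1.1. Random assignment costs

The quadratic assignment problem (QAP) asks for a permutation $\pi\in S_n$ minimizing
$$R(\pi)=\sum_{i,k=1}^n V_{ik}H_{\pi(i)\pi(k)} .$$
For random data with positive means, all permutations have nearly the same relative cost (Burkard and Fincke, 1983; Frenk et al., 1985). The quantity of interest is therefore the gain over an average permutation.

Rhee (1991) showed that this gain has order $n^{3/2}\sqrt{\log n}$. Du et al. (2023) found the leading constant for dense random graphs, and Wu et al. (2020) found the corresponding detection threshold for Gaussian matrices. For linear assignment with uniform costs a central limit theorem is now available (Mordant, 2026). We know of no published limit law for the gain in the quadratic problem.

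### 1.2. Gibbs posteriors and their agreement

Buhmann (2010) proposed to judge a cost function by comparing its Gibbs distributions on two noisy instances.

**Definition 1** *The Gibbs posterior is $e^{-\beta R(\pi)}/Z(\beta)$, where $Z(\beta)=\sum_\pi e^{-\beta R(\pi)}$. The similarity kernel of two instances with costs $R',R''$ is*
$$\widehat k_\beta=\frac{\sum_\pi e^{-\beta(R'(\pi)+R''(\pi))}}{Z'(\beta)Z''(\beta)} .$$

Buhmann, Dumazert, Gronskiy and Szpankowski (2015, Conjecture 7) predicted that the leading term of $\log Z$ for the Gaussian QAP is that of the random energy model (REM) of Derrida (1981), with a corrected variance. They later proved REM formulas for sparse bisection and for Lawler's version of the QAP (Buhmann et al., 2018). Such a formula leaves a factor $e^{o(n\log n)}$ in the kernel undetermined, and it does not describe the solutions that carry the posterior. We address both questions.

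## 2. Notation, Setting and Contribution

### 2.1. Notation and setting

Throughout, $V$ and $H$ are independent, with i.i.d. entries of laws $\mathcal N(\mu_V,\sigma_V^2)$ and $\mathcal N(\mu_H,\sigma_H^2)$. No symmetry is imposed. Put
$$\bar\sigma=\sigma_V\sigma_H>0,\qquad m=n!,\qquad D=n^2-2,\qquad H^\pi_{ik}=H_{\pi(i)\pi(k)} .$$

Let $\mathbb M_0$ be the $D$-dimensional space of matrices with zero trace and zero total sum, and let $V^\circ,H^\circ$ be the orthogonal projections onto it. Write $\bar R$ for the average of $R$ over $S_n$, and $Q=\|V^\circ\|\|H^\circ\|$ for the product of the Frobenius norms. Then
$$R(\pi)=\bar R-QX_\pi,\qquad X_\pi=\langle v,h^\pi\rangle ,$$
where $v,h$ are independent uniform unit vectors in $\mathbb M_0$, independent of $(\bar R,Q)$.

Define the first-moment threshold $t_n$ and the *height* $x_\pi$ by
$$\mathbb P(X_\pi>t_n)=1/m,\qquad \lambda=Dt_n,\qquad x_\pi=\lambda(X_\pi-t_n).$$
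The density of $X_\pi$ is proportional to $(1-t^2)^{(D-3)/2}$. Hence, with $s=2\sqrt{\log n-1}$,
$$\lambda t_n=2\log m+O(\log^2n)=ns^2/2+O(\log^2 n). \tag{1}$$

Let $d$ be the Hamming distance on $S_n$, let $|\sigma|=d(\sigma,\mathrm{id})$, and put $\ell=\sqrt n/\log^{10}n$. A *local optimum* is a permutation that minimizes $R$ within distance $\ell$ of itself.

For a family of reals $w$, put $\Lambda_p(w)=p^{-1}\log\sum e^{pw}$ and $\Lambda_\infty(w)=\max w$. Finally, $\xi_1>\xi_2>\cdots$ are the points of a Poisson process with intensity $\nu(dy)=e^{-y}dy$.

**Goal.** We seek the limit laws of $\max x_\pi$ and of $\log Z(\beta)$, in the scaling $\beta=\widehat\beta\sqrt{\log m}/n$ of Buhmann et al. (2015).

**Remark.** The arrow $\Rightarrow$ denotes convergence in distribution, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may change between lines, and $n$ is always large.

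### 2.2. Contribution

The main result, Theorem 4, identifies the extremal process of the Gaussian QAP. It yields the limit laws of the optimum (Theorem 5) and the frozen case of Theorem 6 on the free energy. Section 5 applies these results to pairs of instances.

Results of this precision are known for the REM (Bovier et al., 2002) and for the ground state of pure spherical spin glasses (Subag and Zeitouni, 2017). The difficulty in the QAP is that it is critical for local rearrangements. Ganassali (2020) met a related criticality in planted graph alignment. Because of it, moments of the number of good permutations do not give the right centering.

We show that the rearrangements that matter move slightly fewer than $\sqrt n$ points. This is just few enough to replace distinct valleys by independent linear assignment problems, with relative error $o(1)$.

Two devices are borrowed. The weighting inside a valley follows Dieker and Yakir (2014). The identification of a Poisson limit through invariance under random displacements goes back to Liggett (1978), and was used for a Gaussian field by Biskup and Louidor (2016).

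## 3. The Auxiliary Linear Problem at a Glance

**Definition 2** *Let $(z_{ik})_{i,k\le n}$ be i.i.d. standard normal. For $1<p\le\infty$, put*
$$\Delta_n(p)=\log m+\frac{ns^2}{2}-\log\mathbb E\exp\Lambda_p\Big(s\sum_i z_{i\sigma(i)}:\sigma\in S_n\Big).$$

For $p=\infty$, the expectation is a Laplace transform of the optimal linear assignment. For finite $p$, it is a fractional moment of a permanent.

Our theorems use $\Delta_n(p)$ exactly, but the proofs also need its size. Let $\varphi,\Phi$ be the standard normal density and distribution function. Let $K_a$ be the compact operator on $L^2(0,\infty)$ with kernel $\varphi(x+y-a)$. Up to a reflection, it is Gaussian convolution from $(0,\infty)$ to $(-\infty,a)$. Its norm is therefore continuous and strictly increasing in $a$, with limit $1$. Moreover,
$$\|K_0\|^2\le\int_0^\infty u\varphi(u)^2\,du=\frac1{4\pi}<\frac1e .$$
So the equation $\|K_a\|^2=1/e$ has a unique root $a_*$, and $a_*>0$.

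**Proposition 3** *Uniformly over $p\in(1,\infty]$ bounded away from $1$,*
$$\Delta_n(p)=\sqrt n\,e^{-(a_*+o(1))\sqrt{\log n}}.$$

The proof is in Appendix A. The scale $\sqrt n$ appears at the exact recovery threshold of Gaussian planted matching (Dai et al., 2023). Our lower bound uses long augmenting cycles, as do Ding et al. (2021).

## 4. Limit Laws

### 4.1. The extremal process

**Theorem 4** *Consider the Gaussian QAP of Section 2.1, and let $p_n\in(1,\infty]$ converge to $p\in(1,\infty]$. Put*
$$\psi_\pi=\Lambda_{p_n}\big(x_{\pi'}:d(\pi,\pi')\le\ell\big)+\Delta_n(p_n).$$
*Then, jointly, with the vague topology for point measures,*
$$\Xi_n:=\sum_{\pi\text{ local optimum}}\delta_{\psi_\pi}\Rightarrow\sum_k\delta_{\xi_k},
\qquad
\Lambda_{p_n}(x_\pi:\pi\in S_n)+\Delta_n(p_n)\Rightarrow\Lambda_p(\xi).$$
*For fixed $y$, w.h.p. any two local optima with $\psi_\pi\ge y$ agree in at most $\sqrt n\log n$ positions.*

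**Sketch of proof.** Around a permutation of nearly optimal height, rearrangements of more than $\ell/3$ points are negligible until one reaches a distant valley. The covariances of the smaller rearrangements differ from those of the linear problem by $O(\ell n^{-1/2}\log^{3/2}n)=o(1)$. Covariances between typical distant valleys are also $o(1)$. This gives the first moment of $\Xi_n$ and an upper bound on its second moment. A small perturbation of $V$ then forces the limit to be Poisson. Appendices B–D contain the complete proof.

### 4.2. The optimal cost

**Theorem 5** *For the Gaussian QAP and every real $y$,*
$$\mathbb P\Big(\frac{\bar R-\min R}{Q}\le t_n+\frac{y-\Delta_n(\infty)}{Dt_n}\Big)\to e^{-e^{-y}} .$$
*Moreover,*
$$\frac{(\bar R-\min R)/\bar\sigma-Dt_n+\Delta_n(\infty)/t_n}{\sqrt{2n\log n}}\Rightarrow\mathcal N(0,1).$$

Thus the two statistics $\bar R$ and $Q$, which take $O(n^2)$ operations to compute, determine the optimal cost up to $O_{\mathbb P}(\sqrt{n/\log n})$. For comparison, $R(\pi)-\bar R$ has standard deviation of order $n$ for each fixed $\pi$.

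### 4.3. The free energy

Put $A(Q)=\log m+\beta^2Q^2/(2D)-\beta^4Q^4/(4D^3)$.

**Theorem 6** *Consider the Gaussian QAP with $\beta=\widehat\beta\sqrt{\log m}/n$ and fixed $\widehat\beta>0$. Let $p_n=\beta\bar\sigma/t_n$, which converges to $p=\widehat\beta\bar\sigma/\sqrt2$.*

*(a) If $p<1$, then $\log Z+\beta\bar R-A(Q)\to0$ in probability.*

*(b) If $p=1$, then $\log Z+\beta\bar R-A(Q)\to-\log2$ in probability.*

*(c) If $p>1$, then*
$$\log Z+\beta\bar R-\beta Qt_n+p_n\Delta_n(p_n)\Rightarrow\log\sum_ke^{p\xi_k}.$$
*In case (c), the ranked Gibbs masses of the balls of radius $\ell$ around local optima converge, in finite-dimensional distributions, to the Poisson–Dirichlet law $\mathrm{PD}(1/p,0)$.*

*In particular, $(\log Z+\beta\bar R)/\log m$ converges in mean to $\mathcal F(p)$, where $\mathcal F(p)=1+p^2$ for $p\le1$ and $\mathcal F(p)=2p$ for $p\ge1$.*

The last statement is the Gaussian QAP case of the conjecture of Buhmann et al. (2015). It also lies within reach of the first-order methods cited in Section 1.1. Part (c) shows where the REM analogy ends: independent heights would give the same limit without the term $p_n\Delta_n(p_n)=n^{1/2-o(1)}$. The proof is in Appendix E.

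## 5. Consequences for Two Instances

Let two instances share $H$. Let their weight matrices $V',V''$ each have the law of $V$, with the pairs $(V'_{ik},V''_{ik})$ i.i.d. and jointly Gaussian with correlation $\rho$. The numerator of $\widehat k_\beta$ is the partition function of $V'+V''$. For fixed $\rho\in(0,1)$, Theorem 6 therefore gives
$$\frac{\log(m\widehat k_\beta)}{\log m}\to1+\mathcal F\big(p\sqrt{2+2\rho}\big)-2\mathcal F(p).$$
The right side has its maximum $\rho$ at $p=\sqrt{(1+\rho)/2}$. At this temperature each posterior is in case (a), while their product is in case (c) with parameter $1+\rho$. The terms $\bar R$ cancel by linearity, which proves the following.

**Corollary 7** *Fix $\rho\in(0,1)$ and $\widehat\beta=\sqrt{1+\rho}/\bar\sigma$. Let $Q',Q'',Q^+$ be the norm products for $V',V'',V'+V''$, and let $q_n=p_n\sqrt{2+2\rho}$. Then*
$$\widehat k_\beta\,\exp\big(A(Q')+A(Q'')-\beta Q^+t_n+q_n\Delta_n(q_n)\big)\Rightarrow\sum_ke^{(1+\rho)\xi_k},$$
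*a positive stable law of index $1/(1+\rho)$. The ranked shares of $\widehat k_\beta$ contributed by the balls of radius $\ell$ around local optima of $R'+R''$ converge to $\mathrm{PD}(1/(1+\rho),0)$.*

The minimizer becomes unstable at much weaker noise. The next result is proved in Appendix D.

**Corollary 8** *Suppose that $\rho>0$ and $2(1-\rho^2)\log m\to T\in(0,\infty)$. W.h.p. the two optimal permutations either differ in at most $\ell$ positions or agree in at most $\sqrt n\log n$ positions. The probability of the first alternative tends to*
$$\mathbb E\Big[\big(\Phi(\zeta)+e^{T/2-\sqrt T\zeta}\,\Phi(\sqrt T-\zeta)\big)^{-1}\Big],\qquad \zeta\sim\mathcal N(0,1).$$

## 6. Discussion and Future Work

The proofs use rotation invariance, so they cover Gaussian entries only. The fluctuation results are limits in distribution, and we do not claim convergence of variances. The margin below $\sqrt n$ is only a factor $e^{-a_*\sqrt{\log n}}$, so the asymptotics may set in slowly.

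The value $\psi_\pi$ of a valley depends on the temperature. It is natural to ask whether different valleys dominate at different temperatures in the frozen phase, which does not happen in the REM. We leave this open.

## Appendix A. Proof of Proposition 3 (Size of the Centering Term)

For $\sigma$ with support $S$, put
$$w_0(\sigma)=s\sum_{i\in S}(z_{i\sigma(i)}-z_{ii}-s). \tag{2}$$
Let $A_\sigma=\exp(s\sum_iz_{i\sigma(i)})$. Insert $1=\sum_\tau A_\tau/\sum_\sigma A_\sigma$ in the expectation of Definition 2. All $m$ terms are equal by symmetry, and tilting by $A_{\mathrm{id}}$ shifts each $z_{ii}$ by $s$. For $p=\infty$ we may instead insert the indicators that $\tau$ is the maximizer. This gives
$$e^{-\Delta_n(p)}=\mathbb E\,e^{\Lambda_p(w_0)-\Lambda_1(w_0)},\qquad e^{-\Delta_n(\infty)}=\mathbb P\big(w_0(\sigma)<0\text{ for all }\sigma\ne\mathrm{id}\big). \tag{3}$$
Since $\Lambda_\infty\le\Lambda_p\le p^{-1}\Lambda_1+(1-p^{-1})\Lambda_\infty$, Jensen's inequality gives
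$$(1-1/p)\Delta_n(\infty)\le\Delta_n(p)\le\Delta_n(\infty).$$
It therefore suffices to treat $p=\infty$.

### A.1. Large rearrangements

The next lemma allows weak correlations, so that it will also apply to the QAP.

**Lemma 9** *Fix $a\in(0,a_*)$ and let $\sqrt n\,e^{-a\sqrt{\log n}}\le j\le n$. Let $(z_{ik})$ and $(w(\sigma))_{|\sigma|=j}$ be jointly Gaussian, with $z$ centered. Assume the following, uniformly in $\sigma$, whose support is denoted by $S$.*

*(i) The $2j$ variables $z_{ii},z_{i\sigma(i)}$, $i\in S$, have covariance matrix $I+o(1/s)$ in operator norm.*

*(ii) For $i\in S$, $\mathrm{Cov}(w(\sigma),z_{i\sigma(i)})=s+o(1)$ and $\mathrm{Cov}(w(\sigma),z_{ii})=-s+o(1)$.*

*(iii) $\mathbb Ew(\sigma)=-s^2j+o(sj)$, $\mathrm{Var}\,w(\sigma)=2s^2j+o(sj)$, and $\mathbb Ee^{w(\sigma)/2}\le(e/n)^je^{o(j)}$.*

*Then, for some $c=c(a)>0$,*
$$\mathbb P\Big(\sum_{|\sigma|=j}e^{w(\sigma)}>e^{-cj}\Big)\le e^{-cj}.$$

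**Proof.** Fix $a<a_1<a_2<a_3<a_*$. List $S$ as $i_1,\dots,i_j$, one cycle after another and each in cyclic order. Let $Y_0=0,Y_1,\dots,Y_{2j}$ be the walk that takes, for each $i=i_t$ in turn, a *vertex step* $-z_{ii}-s/2$ and then an *arc step* $z_{i\sigma(i)}-s/2$.

For a large constant $M$, divide the first $MN$ indices $t$ into $N=\lfloor j/M\rfloor$ consecutive blocks of length $M$. In block $b$, put
$$Y_b^-=\min_tY_{2t-2},\qquad Y_b^+=\max_tY_{2t-1},\qquad O_b=Y_b^+-Y_b^- .$$
Let $E_\sigma$ be the event $\sum_{b<N}(Y_{b+1}^+-Y_b^-)\le a_1(N-1)$.

*Step 1: a bound under tilting.* Let $\widetilde{\mathbb P}$ have density proportional to $e^{w(\sigma)/2}$. We claim that
$$\widetilde{\mathbb P}\big(E_\sigma,\ w(\sigma)\ge-4j\big)\le e^{-(1+c)j}. \tag{4}$$

Under $\widetilde{\mathbb P}$, the steps have means $o(1)$ and covariance $I+o(1)$. By (i)–(iii), $w(\sigma)-sY_{2j}$ has mean and variance $o(sj)$. Fix $\epsilon>0$. Outside an event of probability $e^{-\omega(j)}$, all steps are at most $j^{2/3}$ in absolute value, and $w(\sigma)\ge-4j$ implies $Y_{2j}\ge-\epsilon j$. Now
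$$\sum_bO_b=\sum_{b<N}(Y_{b+1}^+-Y_b^-)+Y_1^+-Y_N^- .$$
For small $\epsilon$, the event in (4) thus implies $\sum_bO_b\le a_2N$, apart from the exceptional event.

First estimate this event under the law $\gamma$ of independent standard normal steps. The $O_b$ are then i.i.d. and are convex functions of the steps. Marginals of log-concave functions are log-concave (Prékopa's theorem), so their distribution function $F$ is log-concave. The $F(O_b)$ are uniform on $[0,1]$. Jensen's inequality and Markov's inequality with exponent $-(1-1/M)$ give
$$\gamma\Big(\sum O_b\le a_2N\Big)\le\gamma\Big(\prod F(O_b)\le F(a_2)^N\Big)\le\big(MF(a_2)^{1-1/M}\big)^N .$$

On $\{O_1\le a_2\}$, an interval of starting points of length at least $a_3-a_2$ keeps the even positions of the first block above $0$ and its odd positions below $a_3$. Integrating over the starting point,
$$(a_3-a_2)F(a_2)\le\langle K_{a_3}1,K_{a_3}^{2M-3}K_{a_3}1\rangle\le C\|K_{a_3}\|^{2M}.$$
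Since $\|K_{a_3}\|^2<1/e$, a large $M$ makes the $\gamma$-probability at most $e^{-(1+2c)j}$.

The density of the steps under $\widetilde{\mathbb P}$ relative to $\gamma$ has $L^q(\gamma)$ norm $e^{o(j)}$ for each fixed $q$. Hölder's inequality proves (4).

*Step 2: summation.* Call $\sigma$ *fragmented* if it has more than $5j/\log n$ nontrivial cycles. For a uniform permutation of $j$ points and $u\ge1$,
$$\mathbb Eu^{\#\text{cycles}}=\prod_{i\le j}\Big(1+\frac{u-1}i\Big)\le(ej)^u.$$
Taking $u=j/\log^2n$ shows that at most $n^je^{-2j}$ permutations with $|\sigma|=j$ are fragmented.

There are at most $n^j$ permutations with $|\sigma|=j$. Always $\min(1,e^w)\le e^{w/2}$, and $e^w\le e^{-2j}e^{w/2}$ when $w<-4j$. With (iii) and (4), this gives
$$\mathbb E\sum_{|\sigma|=j}\min(1,e^{w(\sigma)})\,\mathbf 1\{\sigma\text{ is fragmented or }E_\sigma\text{ holds}\}\le e^{-cj}.$$
By Markov's inequality, it remains to show that $E_\sigma$ holds for all unfragmented $\sigma$ with probability $1-e^{-\omega(j)}$.

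*Step 3: failure of $E_\sigma$.* Each difference $Y_{b+1}^+-Y_b^-$ is a sum over an interval of steps that begins and ends with a vertex step. Intervals whose indices $b$ have the same parity are disjoint. If $E_\sigma$ fails, one parity gives $k\ge j/(3M)$ disjoint intervals with total sum above $a_1k$.

These intervals consist of $q\le j$ vertices and $q-k$ arcs. The arcs form a partial injection starting in this vertex set, and at most $5j/\log n$ of them end outside it. Given $q$ and $k$, the number of such configurations is at most
$$\binom nq3^q\,\frac{q!}{k!}\,n^{5j/\log n}\le e^{O(j)}\frac{n^q}{k!}.$$

By (i), the sum of the steps of a configuration has mean $-(2q-k)s/2$ and variance $(2q-k)(1+o(1/s))$. Apply Chernoff's bound with parameter $s/2$, and recall that $e^{-s^2/8}=\sqrt{e/n}$. The union bound for given $q,k$ is
$$e^{o(sj)}\frac{(\sqrt n\,e^{-a_1s/2})^k}{k!}\le e^{o(sj)}\Big(3eM\,e^{a\sqrt{\log n}-a_1s/2}\Big)^k\le e^{-csj}.$$
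Summing over $q$ and $k$ completes the proof. □

For i.i.d. $z$, the lemma applies to $w=w_0$. Put $j_0=\lceil\sqrt n\,e^{-a\sqrt{\log n}}\rceil$. With probability at least $1/2$, we have $\sum_{|\sigma|\ge j_0}e^{w_0(\sigma)}\le1$, and then $\Lambda_1(w_0)-\Lambda_\infty(w_0)\le j_0\log n+2$. By (3), $\Delta_n(\infty)\le j_0\log n+3$. Letting $a\uparrow a_*$ gives the upper bound in Proposition 3.

For small rearrangements we will use a simpler estimate. If the last bound in (iii) holds for every $j<k$, then for $k\ge1$
$$\mathbb P\Big(\sum_{|\sigma|<k}e^{w(\sigma)}>y\Big)\le y^{-1/2}\sum_{|\sigma|<k}\mathbb Ee^{w(\sigma)/2}\le y^{-1/2}e^{2k}. \tag{5}$$

### A.2. The lower bound

Fix $a>a_*$ and let $\delta=s^{-2}$. For a large constant $M$, consider the grids $I_0=\delta\mathbb Z\cap[0,M]$ and $I_1=\delta\mathbb Z\cap[a-M,a]$, and the matrix $K=(\delta\varphi(u-u'))_{u\in I_0,u'\in I_1}$. Its norm tends to $\|K_a\|$ as $n\to\infty$ and then $M\to\infty$. We can therefore fix $M$ and $\chi<\sqrt e$ with $\Gamma:=\chi\|K\|\ge1+c$.

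Each vertex step and each arc step has density $\sqrt{e/n}\,e^{-sy/2}\varphi(y)$. To each of them attach independent Bernoulli variables, indexed by $u\in\delta\mathbb Z$ with $|u|\le2M+a$, with success probabilities
$$\chi n^{-1/2}e^{-su/2}\delta\varphi(u).$$
This is at most the probability that the step lies in $[u,u+\delta)$. By stochastic domination, we can couple them so that a success at $u$ implies that the step is at least $u$.

Let $j=\lceil\log^2n\rceil$. A *circuit* consists of a sequence of $j$ distinct vertices, read cyclically, and levels $u_0,\dots,u_{2j}=u_0$ alternating between $I_0$ and $I_1$. It is *present* if each of its $2j$ alternating vertex and arc steps has a success at the corresponding increment of the levels. A present circuit gives a cycle with $w_0\ge0$. The expected number of present circuits is
$$\mu=(1-o(1))\chi^{2j}\operatorname{tr}(KK^\top)^j\ge\Gamma^{2j}/2 .$$

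Janson's inequality (Janson et al., 2000, Theorem 2.14) bounds the probability that none is present by $e^{-\mu/(2\mu')}$. Here $\mu'$ is the maximum over circuits $\mathsf c$ of the sum of $\mathbb P(\mathsf c'\text{ present}\mid\mathsf c\text{ present})$ over all $\mathsf c'$ that share a Bernoulli variable with $\mathsf c$.

At most $\log^Cn$ circuits share all their variables with $\mathsf c$. For any other $\mathsf c'$, the shared steps form $r\ge1$ runs separated by $r$ gaps. Each run is consecutive in both circuits, so there are at most $\log^Cn$ choices for its positions and its starting level.

A gap of $k$ steps has at most $(k-1)/2$ undetermined vertices. Suppose it leads from level $u$ to level $u'$. Summing over its vertices and interior levels gives weight at most $n^{-1/2}e^{s(u-u')/2}\Gamma^k$. There are four cases.

- All terms with $r\ge2$ together contribute at most $n^{-1+o(1)}\Gamma^{2j}$.
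- A single gap that begins and ends with an arc step has $u\in I_1$ and $u'\in I_0$, so $u-u'\le a$.
- A single gap consisting of one vertex step has weight at most $1$.
- Any other single gap has at most $(k-2)/2$ undetermined vertices, and so weight at most $n^{-1+o(1)}\Gamma^{2j}$.

Since $\Gamma^{2j}\ge n$, we obtain $\mu'\le\Gamma^{2j}n^{-1/2}e^{as/2}\log^Cn$. By (3), $\Delta_n(\infty)\ge\sqrt n\,e^{-as/2}/\log^Cn$. Letting $a\downarrow a_*$ finishes the proof. □

## Appendix B. Regarding the Geometry of Good Solutions

From now on, $H$ denotes a standard Gaussian vector in $\mathbb M_0$, and $h=H/\|H\|$. Put
$$\eta=\sqrt{\log n/n},\qquad L=\ell/\log n,\qquad j_1=50n/\log n,\qquad \varepsilon_n=\log^{-8}n .$$
Since $a_*>0$, Proposition 3 gives $\Delta_n(p)=o(L)$.

Let $f$ be $m$ times the density of $x_\pi$. It is log-concave, with logarithmic slope $-1+O(t_n^2)$ at $0$. Taylor expansion and the normalization $\int_0^\infty f=1$ give
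$$f(x)=(1+o(1))e^{-x}\quad(|x|\le L),\qquad f(x)\le2e^{-(1+O(t_n^2))x}\quad(x\in\mathbb R). \tag{6}$$
Each single $x_\pi$ is independent of $H$.

We use the Hanson–Wright inequality: for a standard Gaussian vector $G$,
$$\mathbb P\big(|\langle G,MG\rangle-\operatorname{tr}M|>C(\|M\|_F\sqrt y+\|M\|_{\rm op}\,y)\big)\le2e^{-y}.$$
Restricting a form to $\mathbb M_0$ changes its trace by at most $2\|M\|_{\rm op}$.

Let $\mathcal H$ be the event that the following hold, with large fixed constants.

- All $H_{ik}^2\le5\log n$, and in each row and column the eighth powers sum to at most $Cn$.
- Rows $i$ and $k$ have inner product $n\delta_{ik}+O(n\eta)$, and so do columns $i$ and $k$.
- $\|H\|^2=n^2+O(n\log n)$, and $\frac12\|H-H^\sigma\|^2=2nj-j^2+O(nj\eta)$ whenever $|\sigma|=j$.

Then $\mathbb P(\mathcal H)\to1$. The first two properties are routine union bounds. The last quadratic form has trace $2nj-j^2$ and squared Frobenius norm $O(nj)$, and we take $y=3j\log n$.

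The event $\mathcal H$ is invariant under $H\mapsto H^\pi$. On it,
$$1-\langle h^\pi,h^{\pi'}\rangle=\Big(\frac{2j}n-\frac{j^2}{n^2}\Big)(1+O(\eta)),\qquad j=d(\pi,\pi'). \tag{7}$$

### B.1. Neighborhoods of a good solution

For a small constant $c_0>0$, call $\pi$ *isolated* if
$$\sum_{\ell/3\le d(\pi,\pi')\le j_1}e^{x_{\pi'}-x_\pi}\le e^{-c_0\ell}
\quad\text{and}\quad
\sum_{d(\pi,\pi')\le j_1}e^{x_{\pi'}-x_\pi}\le e^{\sqrt n}.$$

**Lemma 10** *Given $H\in\mathcal H$ and $x_\pi=x$ with $|x|\le n^{3/4}$, the permutation $\pi$ is isolated with probability at least $1-e^{-c\ell}$.*

**Proof.** Take $\pi=\mathrm{id}$ and $t=t_n+x/\lambda$. Conditionally, $v=th+\sqrt{1-t^2}\,W/\|W\|$, with $W$ standard Gaussian in $\mathbb M_0\cap h^\perp$. For $|\sigma|=j\le j_1$ and $r=\langle h,h^\sigma\rangle$, put
$$w(\sigma)=-\lambda t_n(1-r)+(\lambda/n)\langle W,h^\sigma-h\rangle .$$

Outside an event of probability $e^{-cn}$, we have $x_\sigma-x=\theta w(\sigma)+o(j)$, with a common factor $\theta=1+O(n^{-1/2})$. Also
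$$\sum_{|\sigma|=j}e^{\theta w}\le n^{j|1-\theta|}\Big(\sum_{|\sigma|=j}e^w\Big)^\theta .$$
By Lemma 9, and by (5) with $k=\ell/3$ and $y=e^{2\ell}$, it suffices to verify (i)–(iii) for $j\le j_1$.

Let $U_{ik}$ be the sum of two matrices: row $k$ of $H$ placed in row $i$, and column $k$ of $H$ placed in column $i$. Put $z_{ik}=\langle W,U_{ik}\rangle/\sqrt{2n}$.

*(i)* We have
$$\langle U_{ik},U_{i'k'}\rangle=\delta_{ii'}\big(2n\delta_{kk'}+O(n\eta)\big)+H_{ki'}H_{ik'}+H_{i'k}H_{k'i}.$$
Sum the absolute values of the last two terms over $i'\in S$ and $k'\in\{i',\sigma(i')\}$. By Hölder's inequality and the bound on eighth powers, the result is $O(j^{3/4}n^{1/4})$.

The projection of each $U_{ik}$ on the span of $H$, the identity and the all-ones matrix has norm $O(1)$. Removing these projections changes the normalized Gram matrix by $O(j/n)$ in operator norm. The covariance matrix is thus $I+O(\log^{-3/4}n)=I+o(1/s)$.

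*(ii)* Outside the columns in $S$, row $i$ of $H^\sigma$ equals row $\sigma(i)$ of $H$, and likewise for columns. So for $i\in S$,
$$\langle H^\sigma-H,U_{ik}\rangle=2n(\delta_{k\sigma(i)}-\delta_{ki})+O(n\eta+j^{3/4}n^{1/4}).$$
Projecting away $h$ changes this by $O(j)$. Multiplying by $\lambda/(n\|H\|\sqrt{2n})$ and using (1) gives (ii), with error $O(s\log^{-3/4}n)$.

*(iii)* The mean is $-\lambda t_n(1-r)$ and the variance is $(\lambda/n)^2(1-r^2)$. By (1) and (7), these equal $-s^2j+O(j)$ and $2s^2j+O(j)$. Since $(\lambda/n)^2\le\lambda t_n$,
$$\log\mathbb Ee^{w(\sigma)/2}\le-\frac{\lambda t_n}4(1-r)\Big(1+\frac{1-r}2\Big)\le-\frac{s^2j}4+o(j).$$
The last step uses $(2y-y^2)(1+y-y^2/2)\ge2y$ for small $y=j/n$. □

### B.2. Pairs of solutions

Call $\pi,\pi'$ *far* if they agree in at most $\sqrt n\log n$ positions. Call them *intermediate* if they are not far and $d(\pi,\pi')>j_1$. For a far pair, put
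$$b=1+\frac{|\langle H^\pi,H^{\pi'}\rangle|}n+\frac1{\sqrt n}\max_{i,k}\Big(\Big|\sum_lH_{i\pi(l)}H_{k\pi'(l)}\Big|+\Big|\sum_lH_{\pi(l)i}H_{\pi'(l)k}\Big|\Big).$$
The first quadratic form here has trace at most $n\log^2n$. The others have trace at most $\sqrt n\log n$ and are bounded by $2n$ on $\mathcal H$. Hanson–Wright therefore gives
$$\mathbb P(\mathcal H,\ b>y)\le e^{-cy^2}\qquad(y\ge\log^3n). \tag{8}$$

On $\mathcal H$, for $|\sigma|,|\tau|\le\ell$,
$$\langle H^{\pi\sigma},H^{\pi'\tau}\rangle=\langle H^\pi,H^{\pi'}\rangle+O(\ell\sqrt n\,b+\ell^2\log n). \tag{9}$$
Indeed, at most $2\ell$ rows and $2\ell$ columns change. Up to $O(\ell)$ terms, each of them contributes one of the sums in the definition of $b$.

Given $H$, let $\Omega(t,t')$ be the joint density of $(X_\pi,X_{\pi'})$ divided by the product of its marginals.

**Lemma 11** *Uniformly in $\pi$ and in $t,t'\in[0,t_n+L/\lambda]$,*
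$$\frac1m\sum_{\pi'\text{ intermediate}}\Omega\le e^{-\sqrt n}\ \text{ on }\mathcal H,
\qquad
\frac1m\sum_{\pi'\text{ far}}\mathbb E\big[\Omega e^{\varepsilon_nb};\mathcal H\big]\le1+o(1).$$

**Proof.** With $r=\langle h^\pi,h^{\pi'}\rangle$ and $q=(t^2+t'^2-2rtt')/(1-r^2)$, the spherical densities give
$$\Omega=(1+o(1))\frac{(1-r^2)^{-1/2}(1-q)_+^{(D-4)/2}}{[(1-t^2)(1-t'^2)]^{(D-3)/2}}. \tag{10}$$

*Intermediate pairs.* Suppose the pair agrees in $k=yn$ positions. There are at most $m/k!$ such $\pi'$, and $r=y^2+O(\eta)$. Use
$$t^2+t'^2-q=\frac{r(t+t')^2}{2(1+r)}-\frac{r(t-t')^2}{2(1-r)}$$
together with (1) and $\log k!\ge k(\log k-1)$. This yields
$$\log\frac{\Omega}{k!}\le-n(\log n-1)\frac{y(1-y)^2}{1+y^2}+ny\log\frac1y+O(\sqrt n\log^{3/2}n).$$
For $\log n/\sqrt n\le y\le1/10$, the first two terms sum to at most $-\frac14k\log n\le-\frac14\sqrt n\log^2n$. For $1/10\le y\le1-j_1/n$, they sum to at most $-j_1$, because $y\log(1/y)\le1-y$. Summing over $k$ proves the first claim.

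*Far pairs.* Now $r=O(\eta)$. With $u=tt'=O(\log n/n)$, expansion of (10) gives
$$\log\Omega=Dru-Du^2/2+O(nr^2\log n)+o(1).$$
In particular, $\log\Omega\le Cb\log n+C\log^2n$. By (8), the event $b>\log^3n$ contributes $o(1)$. On its complement,
$$\Omega e^{\varepsilon_nb}\le(1+o(1))\exp\big(u\langle H^\pi,H^{\pi'}\rangle-Du^2/2\big).$$

Let $k$ and $k_2$ count the fixed points of $\pi^{-1}\pi'$ and of its square. The symmetric operator $M$ of this quadratic form on $\mathbb M_0$ has norm at most $1$, with $\operatorname{tr}M=k^2-2$ and $\operatorname{tr}M^2=(D+k_2^2-2)/2$. Since $\mathbb Ee^{u\langle H,MH\rangle}=\det(I-2uM)^{-1/2}$ and $Du^3\to0$, the expectation of the right side is at most
$$\exp\big(uk^2+u^2k_2^2+o(1)\big)\le\exp\big(o(1)(1+k_2)\big).$$
Here we used $k\le\min(k_2,\sqrt n\log n)$ and $k_2\le n$.

For a uniform permutation, $\mathbb Ee^{k_2}$ is bounded, since the joint factorial moments of its cycle counts are at most those of their Poisson limits. Averaging over $\pi'$ proves the second claim. □

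## Appendix C. Reduction of a Valley to the Linear Problem

Write $p$ for $p_n$, put $\Delta=\Delta_n(p_n)$, and let $B=\{\sigma:|\sigma|\le\ell\}$. Then $\log|B|=O(\ell\log n)$.

Let $\mathcal G$ be the class of smooth positive functions $g$ such that $\log g$ has bounded first and second derivatives and $g(y)\le C\min(1,e^{\theta y})$ for some $\theta>1$. Fix $g\in\mathcal G$. For $w\in\mathbb R^B$ with $w(\mathrm{id})=0$, define
$$F_x(w)=e^{-\Lambda_1(w)}g\big(x+\Lambda_p(w)+\Delta\big).$$
This function is bounded, and its logarithm is Lipschitz in the supremum norm, uniformly in $p$.

Put $w^\pi(\sigma)=x_{\pi\sigma}-x_\pi$ and $G(x)=\mathbb EF_x(w_0|_B)$, where $w_0$ is the field (2) with i.i.d. $z$.

**Lemma 12** *Let $H\in\mathcal H$ and $|x|,|x'|\le L$. Then*
$$\mathbb E[F_x(w^\pi)\mid H,x_\pi=x]=(1+o(1))G(x)+O(e^{-\ell}).$$
*If $\pi,\pi'$ are far, then*
$$\mathbb E[F_x(w^\pi)F_{x'}(w^{\pi'})\mid H,x_\pi=x,x_{\pi'}=x']\le e^{\varepsilon_nb}\big(G(x)G(x')+Ce^{-\ell}\big).$$

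**Proof.** We treat the pair. The single case is the same with $b=1$, and all comparisons then hold in both directions. Put $e_n=\eta\ell\log n$, which is $o(\varepsilon_n)$.

*Step 1: removing the conditioning.* Let $W$ be standard Gaussian in $\mathbb M_0$. Split it as $W_\parallel+W_\perp$, with $W_\parallel$ in the span of $h^\pi$ and $h^{\pi'}$. Conditionally,
$$v=v_\parallel+\sqrt{1-\|v_\parallel\|^2}\,\frac{W_\perp}{\|W_\perp\|},\qquad v_\parallel=\alpha h^\pi+\alpha'h^{\pi'},$$
where $\alpha,\alpha'=t_n(1+O(\eta))$. Put $\zeta^\pi(\sigma)=t_n\langle W,H^{\pi\sigma}-H^\pi\rangle$. The three parts of $v$ contribute to $w^\pi(\sigma)$ as follows.

- The part $\alpha h^\pi$ contributes $-s^2|\sigma|+O(e_n)$, by (1) and (7).
- The part $\alpha'h^{\pi'}$ contributes $O(e_nb)$, by (9).
- The last part contributes $t_n\langle W_\perp,H^{\pi\sigma}-H^\pi\rangle+O(e_n)$, outside an event of probability $e^{-\ell}$ determined by $W_\perp$. Indeed, outside such an event the normalizing factor is $1+O(n^{-1/2})$ and this Gaussian field is $O(\ell\log n)$ on $B$.

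By Cauchy–Schwarz on the affected rows and columns, the projection of $H^{\pi\sigma}-H^\pi$ on the span of $h^\pi,h^{\pi'}$ has norm $O(\ell)$. Hence, uniformly on $B$ and outside the exceptional event,
$$w^\pi(\sigma)=-s^2|\sigma|+\zeta^\pi(\sigma)+O\big(e_n(b+\|W_\parallel\|)\big).$$
The same holds for $\pi'$.

The pair $(w^\pi,w^{\pi'})$ is independent of $W_\parallel$, and $\mathbb Ee^{\pm Ce_n\|W_\parallel\|}=1+O(e_n)$. We may therefore replace the two fields by $-s^2|\sigma|+\zeta^\pi$ and $-s^2|\sigma|+\zeta^{\pi'}$. The cost is a factor $e^{O(e_nb)}$ and an additive error $O(e^{-\ell})$.

*Step 2: covariances.* By (1) and (7),
$$\mathrm{Var}\big(\zeta^\pi(\sigma)-\zeta^\pi(\tau)\big)=2s^2d(\sigma,\tau)(1+O(\eta)). \tag{11}$$
For $w_0$ the same identity holds without error. Both fields vanish at the identity, so their covariances differ by $O(e_n)$. By (9), all covariances between $\zeta^\pi$ and $\zeta^{\pi'}$ are $O(e_nb)$.

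*Step 3: interpolation.* Assume $p<\infty$. The bounds will not depend on $p$, so the case $p=\infty$ follows by a limit.

Interpolate the covariance matrix $C_u$, $0\le u\le1$, linearly between that of $(\zeta^\pi,\zeta^{\pi'})$ and that of two independent copies of $w_0$. Keep the means $-s^2|\sigma|$ fixed. Let $F=e^\Psi$ be the product of the two factors. Gaussian integration by parts gives
$$\frac d{du}\mathbb EF=\frac12\mathbb E\big[F\,\langle\dot C,\nabla\Psi\nabla\Psi^\top+\nabla^2\Psi\rangle\big].$$
The matrices paired with $\dot C$ have bounded entrywise $\ell^1$ norm, except for the two terms $(\log g)'\nabla^2\Lambda_p$. The bounded terms contribute $O(e_nb)\,\mathbb EF$.

For each exceptional term, let $\mu=\nabla\Lambda_p$, which is a probability vector. For a symmetric matrix $C$,
$$\langle C,\nabla^2\Lambda_p\rangle=\frac p2\sum_{\sigma,\tau}\mu_\sigma\mu_\tau(C_{\sigma\sigma}+C_{\tau\tau}-2C_{\sigma\tau}).$$
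So (11) implies $|\langle\dot C,\nabla^2\Lambda_p\rangle|\le C\eta\langle C_u,\nabla^2\Lambda_p\rangle$.

Let $\zeta$ be the centered interpolating field. A second integration by parts gives
$$\mathbb E\big[F\langle C_u,\nabla^2\Lambda_p\rangle\big]=\mathbb E[F\,\zeta\cdot\mu]-\mathbb E[F\,\mu^\top C_u\nabla\Psi]\le C\ell\log n\ \mathbb EF+e^{-\ell}.$$
For the inequality, note that the entries of $C_u$ and $\log|B|$ are $O(\ell\log n)$. The event $\max|\zeta|>C\ell\log n$ thus contributes at most $e^{-\ell}$.

Altogether, $|\frac d{du}\mathbb EF|\le Ce_nb\,\mathbb EF+e^{-\ell}$. Grönwall's inequality finishes the proof. □

## Appendix D. Proofs of Theorems 4 and 5 and Corollary 8 (Extremal Process and Optimum)

### D.1. Valleys

Call $\pi$ *high* if $x_\pi\ge-L$. By (6), the expected number of high permutations is $O(e^L)$. By (6) and Lemmas 10 and 11, the following hold w.h.p.:

- $\max x_\pi\le L$;
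- every high permutation is isolated;
- no two high permutations are intermediate.

Since $2L<c_0\ell$, any two high permutations are then either far or at distance less than $\ell/3$. They therefore split into classes, which we call *valleys*. Each valley contains exactly one local optimum.

Fix $1<\theta<\liminf p_n$. By (6), $\mathbb E\sum_\pi e^{\theta x_\pi}\mathbf 1\{x_\pi<-L/2\}\le e^{-cL}$. Hence w.h.p.
$$\Lambda_{p_n}(x_\pi:x_\pi<-L/2)+\Delta\le-cL. \tag{12}$$
In particular, local optima of height below $-L/2$ have $\psi_\pi\le-cL$.

Define
$$\omega_\pi=\frac{e^{x_\pi}}{\sum_{\sigma\in B}e^{x_{\pi\sigma}}},\qquad
N_n=\mathbf 1_{\mathcal H}\sum_{\pi\text{ isolated},\ |x_\pi|\le L}\omega_\pi\delta_{\psi_\pi}.$$
Note that $\omega_\pi g(\psi_\pi)=F_{x_\pi}(w^\pi)$.

Suppose $\pi$ is isolated and $d(\pi,\pi')<\ell/3$. Both balls $\pi B$ and $\pi'B$ contain $\pi$, and the sum of $e^x$ over their symmetric difference is at most $e^{x_\pi-c_0\ell}$. Thus $\psi_{\pi'}=\psi_\pi+o(1)$, and the denominators of $\omega_\pi$ and $\omega_{\pi'}$ agree up to a factor $1+o(1)$. The weights in a valley therefore sum to $1+o(1)$, and w.h.p.
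$$N_n(g)=(1+o(1))\sum_{\pi\text{ high local optimum}}g(\psi_\pi),\qquad g\in\mathcal G. \tag{13}$$

### D.2. Two moments

We claim that, for $g\in\mathcal G$,
$$\mathbb EN_n(g)\to\nu(g),\qquad\limsup\mathbb EN_n(g)^2\le\nu(g^2)+\nu(g)^2. \tag{14}$$

By Lemma 9, restricting $w_0$ to $B$ changes the first expectation in (3) by $O(e^{-c\ell})=o(e^{-\Delta})$. A change of variable therefore gives
$$\int_{\mathbb R}e^{-x}G(x)\,dx=\nu(g)\,e^\Delta\,\mathbb Ee^{\Lambda_{p_n}(w_0|_B)-\Lambda_1(w_0|_B)}\to\nu(g).$$

The range $x>L$ contributes $O(e^{-L})$. Lemma 9 and (5) with $k=L/16$ give $\mathbb P(\Lambda_1(w_0)>L/2)\le e^{-cL}$. Together with the decay of $g$ at $-\infty$, this bounds the contribution of $x<-L$ by $e^{\Delta-cL}=o(1)$. Hence $\int_{-L}^Le^{-x}G(x)\,dx\to\nu(g)$.

The first claim now follows from (6) and Lemma 12. The additive errors and the restriction to isolated permutations cost $O(e^{L-c\ell})$.

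For the second moment there are three kinds of pairs.

- Pairs at distance at most $j_1$ are at distance less than $\ell/3$, by isolation. By the comparison of balls above, they contribute at most $(1+o(1))\mathbb EN_n(g^2)$.
- Intermediate pairs contribute $O(e^{2L-\sqrt n})$, by Lemma 11.
- Far pairs contribute at most $(1+o(1))\big(\int_{-L}^Le^{-x}G\big)^2+O(e^{2L-\ell})$, by Lemmas 11 and 12.

This proves (14).

The function $g_Y(y)=(1+e^{-\theta(y-Y)})^{-1}$ belongs to $\mathcal G$, and $\nu(g_Y)=Ce^{-Y}$. Adding a small multiple of $g_0$ extends (14) to smooth, compactly supported $g\ge0$. By (12) and (13), the sequence $\Xi_n$ is tight. Every subsequential limit $\Xi$ is a point process with
$$\mathbb E\,\Xi(g)=\nu(g),\qquad\mathrm{Var}\,\Xi(g)\le\nu(g^2). \tag{15}$$
By monotone approximation, (15) holds for all bounded continuous $\nu$-integrable $g\ge0$.

### D.3. Identification of the limit

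Write $v=V/\|V\|$, now with $V$ standard Gaussian in $\mathbb M_0$. Let $U$ be an independent copy of $V$. Form a second instance with the same $H$ and
$$V'=\sqrt{1-\epsilon}\,V+\sqrt\epsilon\,U,\qquad\epsilon\lambda t_n\to T\in(0,\infty).$$
Since $\sqrt\epsilon/n=o(\epsilon)$, we have $\kappa:=\sqrt{1-\epsilon}\,\|V\|/\|V'\|=1-\epsilon/2+o_{\mathbb P}(\epsilon)$. The new heights are therefore
$$x'_\pi=\kappa x_\pi-T/2+o_{\mathbb P}(1)+\big(\sqrt T+o_{\mathbb P}(1)\big)\langle U,h^\pi\rangle,$$
with error terms that do not depend on $\pi$.

Fix $Y$, and consider the local optima of the first instance with $|\psi_\pi|\le Y$. Their number is tight. W.h.p. they are pairwise far and have height at least $-L/2$. By (7), given the first instance, the variables $\zeta_\pi=\langle U,h^\pi\rangle$ are asymptotically independent standard normals.

On each ball $\pi B$, the field $\langle U,h^{\pi\sigma}\rangle$ varies by $O_{\mathbb P}(\ell\eta)=o_{\mathbb P}(1)$. Multiplying the heights by $\kappa$ changes $\Lambda_{p_n}$ on the ball by $O_{\mathbb P}(\epsilon(L+\log|B|))=o_{\mathbb P}(1)$. Thus
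$$\psi'_\pi=\psi_\pi+\sqrt T\zeta_\pi-T/2+o_{\mathbb P}(1).$$
These permutations are high in the second instance and lie in distinct valleys of it.

Pass to a joint subsequential limit and let $Y\to\infty$. If $\Xi=\sum\delta_{y_k}$, the limit $\Xi'$ for the second instance satisfies
$$\Xi'\ge\sum_k\delta_{y_k+\sqrt T\zeta_k-T/2}, \tag{16}$$
with i.i.d. standard normal $\zeta_k$ independent of $\Xi$. Both sides have intensity $\nu$, because $\mathbb Ee^{\sqrt T\zeta-T/2}=1$. So (16) is an equality. Also, $\Xi'$ has the law of $\Xi$.

For continuous, compactly supported $g\ge0$, put $u_T(y)=\mathbb E[1-e^{-g(y+\sqrt T\zeta-T/2)}]$. Then
$$\mathbb Ee^{-\Xi(g)}=\mathbb E\prod_k(1-u_T(y_k)),\qquad\nu(u_T)=\nu(1-e^{-g}).$$
As $T\to\infty$, we have $\sup u_T\to0$. By (15), $\Xi(u_T)\to\nu(1-e^{-g})$ in probability. Hence $\mathbb Ee^{-\Xi(g)}=\exp(-\nu(1-e^{-g}))$, and $\Xi$ is Poisson with intensity $\nu$.

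### D.4. Conclusion

Apply (13) and (14) to $g_Y$ and $g_{-Y}$, and let first $n\to\infty$ and then $Y\to\infty$. The probability of an atom above $Y$ tends to zero. For $y\le-Y$ we have $e^{\theta y}\le2e^{-\theta Y}g_{-Y}(y)$, and $e^{-\theta Y}\nu(g_{-Y})\to0$. So the sum of $e^{\theta\psi_\pi}$ over valleys with $\psi_\pi\le-Y$ tends to zero in probability.

The balls around the high local optima are disjoint and cover all high permutations. Together with (12) and $\Lambda_{p_n}\le\Lambda_\theta$, these bounds show that the atoms in compact intervals determine the limit of $\Lambda_{p_n}(x)+\Delta$. This proves Theorem 4. □

Taking $p_n=\infty$ gives the first claim of Theorem 5. The variable $Q/\bar\sigma$ is a product of two independent chi variables with $D$ degrees of freedom, so $(Q/\bar\sigma-D)/n\Rightarrow\mathcal N(0,1)$. Substitute this in
$$\bar R-\min R=Q\Big(t_n+\frac{O_{\mathbb P}(1)-\Delta_n(\infty)}{Dt_n}\Big)$$
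and use $nt_n\sim\sqrt{2n\log n}$. This gives the second claim. □

For Corollary 8, take $p_n=\infty$ and $\epsilon=1-\rho^2$ in D.3. Both optimizers are high in the second instance, which gives the two alternatives. By equality in (16), they share a valley in the limit exactly when the same point is largest before and after the displacement.

A point at $y$ with mark $\zeta$ has this property with probability $\exp(-e^{-y}M(\zeta))$, where
$$M(\zeta)=\mathbb E_{\zeta'}\max\big(1,e^{\sqrt T(\zeta'-\zeta)}\big)=\Phi(\zeta)+e^{T/2-\sqrt T\zeta}\Phi(\sqrt T-\zeta).$$
Integrating against $e^{-y}dy$ and averaging over $\zeta$ gives $\mathbb E[1/M(\zeta)]$. □

## Appendix E. Proof of Theorem 6 (Free Energy)

Put $\tilde p=\beta Q/\lambda=p_n(1+O_{\mathbb P}(1/n))$. Then
$$\log Z=-\beta\bar R+\beta Qt_n+\log S,\qquad S=\sum_\pi e^{\tilde px_\pi}.$$
Since $Q$ is independent of the heights, we condition on it and treat $\tilde p$ as a deterministic sequence with $\tilde p=p_n+O(\log n/n)$.

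*Case $p>1$.* Apply Theorem 4 with $\tilde p$. The restriction of (3) to $B$, used in D.2, shows that
$$|\Delta_n(\tilde p)-\Delta_n(p_n)|\le|1/\tilde p-1/p_n|\log|B|+o(1)=o(1).$$
Also $(\tilde p-p_n)\Delta_n(p_n)\to0$. This gives the limit of $\log Z$. The ranked masses of the balls converge to $e^{p\xi_k}/\sum_ie^{p\xi_i}$, which has law $\mathrm{PD}(1/p,0)$.

For the other two cases, Laplace's method applied to the density of $X_\pi$ gives
$$\beta Qt_n+\log\mathbb ES=A(Q)+o(1).$$
It also shows that $n(X_\pi-\tilde pt_n)\Rightarrow\mathcal N(0,1)$ under the law tilted by $e^{\tilde px_\pi}$.

*Case $p<1$.* Let $S_*$ be $\mathbf 1_{\mathcal H}$ times the sum of the terms of $S$ with $|X_\pi-\tilde pt_n|\le\log n/n$. Then $\mathbb ES_*\sim\mathbb ES$, and each retained term is at most $m^{-(1-p^2)+o(1)}\mathbb ES$.

A ball of radius $j_1$ has $m^{o(1)}$ elements, so pairs at distance at most $j_1$ contribute $o((\mathbb ES)^2)$ to $\mathbb ES_*^2$. By Lemma 11, the other pairs contribute at most $(1+o(1))(\mathbb ES)^2$. Chebyshev's inequality for $S_*$ and Markov's inequality for $S-S_*$ give $S/\mathbb ES\to1$ in probability.

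*Case $p=1$.* Here $\tilde p=1+O(\log n/n)$ by (1). Under the tilted law, $x_\pi/\sqrt{2n\log n}\Rightarrow\mathcal N(0,1)$.

Let $S_*$ be $\mathbf 1_{\mathcal H}$ times the sum over isolated $\pi$ with $-n^{3/4}\le x_\pi\le-2\sqrt n$. By Lemma 10, $\mathbb ES_*\sim\frac12\mathbb ES$. The omitted terms with $x_\pi\le L$ have total mean $o(\mathbb ES)$, and w.h.p. there is no term with $x_\pi>L$.

By the second condition of isolation, the retained terms within distance $j_1$ of a retained $\pi$ sum to at most $2e^{-\sqrt n}$. Since $\mathbb ES\ge1$, such pairs are negligible in $\mathbb ES_*^2$. By Lemma 11, the other pairs contribute at most $(\frac14+o(1))(\mathbb ES)^2$. Hence $S/\mathbb ES\to1/2$ in probability.

*Leading order.* Parts (a)–(c) and (1) give convergence in probability to $\mathcal F(p)$. Moreover,
$$0\le\log Z+\beta\bar R\le\log m+\beta Q\max_\pi|X_\pi|.$$
By a union bound, the right side is $O(\log m)$ in $L^2$. Convergence in mean follows. □
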